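# Sharp bounds for a single server queue with batch arrivals and semi-Markov services

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long a queue with correlated service times can be, given the second moments of its input. Consider a stable $M^X/G/1$ queue with finite second moments, whose semi-Markov service times are governed by an irreducible aperiodic chain with $N$ states. We prove that the mean workload and the mean queue length are at most $N$ times their Pollaczek–Khinchine values, computed with the asymptotic variance of the service times. The factor $N$ is best possible for every $N$ and every load. The result follows from an extension of Kingman's inequality to irreducible finite-state Markov random walks with negative drift and finite variance.

We also treat uncorrelated service times, for which the asymptotic variance is the ordinary variance. At every fixed load, the largest possible ratio of the mean workload to its Pollaczek–Khinchine value is then of exact order $\sqrt N$. When the load may approach one, the supremum of this ratio lies between $\lfloor N/2\rfloor$ and $N$.

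**Keywords:** batch arrivals, semi-Markov service times, Pollaczek–Khinchine formula, Kingman's inequality, Markov additive processes, uncorrelated service times.

## 1 Introduction

With independent service times, two moments suffice to control a queue. They give the mean length of the $M/G/1$ queue through the Pollaczek–Khinchine formula, and they bound the mean waiting time in the $GI/G/1$ queue through Kingman's inequality [13]. This paper asks what second moments still guarantee when the service times are dependent.

The standard model for such dependence is the queue with semi-Markov services, analyzed by Neuts [15] and Çinlar [5] and extended to batch arrivals in [16]. Abhishek, Boon, Boxma and Núñez-Queija [1] obtained its queue length distribution without the earlier assumptions on the zeros of a matrix determinant. For two customer types they expressed the mean as the Pollaczek–Khinchine value plus a correction involving one of these zeros. Their examples show that the queue can be very long at moderate load. They also show that a larger variance of the number of arrivals per service can go together with a shorter queue.

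Since the exact solution requires the full model, correlated input is often described by its mean and covariances only. Fendick and Whitt [9] and Whitt and You [17] developed approximations on this basis. However, Hajek and He [12] and Andersen and Nielsen [3] found that inputs with the same second-order description can produce very different queues.

The closest bounds that we know come from the work of Falin and Falin [8] and Grosof, Hong and Harchol-Balter [11] on Markov-modulated queues. There the mean is written as an explicit term plus the average, over idle instants, of a solution $h$ of Poisson's equation. Bounding this average by the extreme values of $h$ is accurate in heavy traffic for a fixed chain. The range of $h$, however, is not controlled by the load and the asymptotic variance. Martingale tail bounds such as those of Ciucu and Poloczek [6] use exponential moments.

In this paper we show that, besides the load and second moments, only the number $N$ of customer types is needed. Under the assumptions of Section 2.1, the stationary workload $V$ satisfies

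$$\mathbb E[V]\le N\cdot \mathrm{PK}(\sigma_G^2).$$

Here $\mathrm{PK}(\sigma_G^2)$ is the Pollaczek–Khinchine value with the service time variance replaced by the asymptotic variance. Equality holds for $N=1$, and for no $N$ and no load can the factor be reduced. The bound involves no zeros, mixing rates or higher moments. A bound of the same form holds for the workload of $BMAP/G/1$ queues and Markov fluid queues.

The proof uses the martingale given by Poisson's equation, as in [8, 11]. From Aldous and Shepp's proof [2] that the Erlang law is the least variable phase-type law, we take the idea that moving between the values of such a solution costs variance. The new ingredient is a test function that spreads the workload over $N$ reservoirs, $N-1$ of which have capacities set by the gaps between the values of $h$.

Our second contribution concerns uncorrelated service times, which covariances cannot distinguish from independent ones. We show that at any fixed load the Pollaczek–Khinchine formula can underestimate the mean workload by a factor of order $\sqrt N$, and by no more. As the load tends to one, the worst factor becomes of order $N$. In this case we determine the orders but not the best constants.

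Section 2 describes the queue and a more general model. Section 3 proves the bound for the general model, and Section 4 transfers it to continuous time and to Poisson batch arrivals. Section 5 treats uncorrelated service times. Section 6 contains three examples that establish sharpness.

## 2 Model description

The input processes below are stationary and two-sided. We write $x^+=\max\{x,0\}$.

### 2.1 The $M^X/G/1$ queue with semi-Markov service times

Batches arrive according to a Poisson process with rate $\lambda$. Their sizes are independent copies of a random variable $B\ge1$. Customers are served in order of arrival at unit speed.

The $n$th customer has type $J_n\in\{1,\dots,N\}$ and service time $G_n\ge 0$. Given $J_n$ and all earlier types and service times, the law of $(G_n,J_{n+1})$ depends only on $J_n$. This sequence is independent of the arrivals. Throughout, we assume that the transition matrix $P$ of $(J_n)$ is irreducible and aperiodic, that $\mathbb E[B^2]$ and $\mathbb E[G^2]$ are finite, and that

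$$\rho=\lambda\,\mathbb E[B]\,\mathbb E[G]\in(0,1).$$

The asymptotic variance of the service times is

$$\sigma_G^2=\lim_{n\to\infty}\frac{\mathrm{Var}(G_1+\dots+G_n)}{n}=\mathrm{Var}(G)+2\sum_{n\ge1}\mathrm{Cov}(G_0,G_n).$$

Let $V$ be the stationary workload. For independent service times with variance $x$, its mean is

$$\mathrm{PK}(x)=\frac{\lambda\left(\mathbb E[B]\,x+\mathbb E[B^2]\,\mathbb E[G]^2\right)}{2(1-\rho)}. \tag{2.1}$$

### 2.2 General model

Let $(J_n)$ be an irreducible Markov chain on $\{1,\dots,N\}$ with transition matrix $P$. Let $\xi_n$ be real random variables such that, given $J_n$ and the past, the law of $(\xi_n,J_{n+1})$ depends only on $J_n$. Assume that $\mathbb E[\xi_n^2]<\infty$ and $\mathbb E[\xi_n]=-\delta<0$. Consider the recursion

$$W_0=0,\qquad W_{n+1}=(W_n+\xi_n)^+ .$$

As in Loynes [14], $W_n$ has the law of $\max_{0\le k\le n}(\xi_{-k}+\dots+\xi_{-1})$. These maxima increase to the stationary waiting time $W$.

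For $P_{ij}>0$, put $m_{ij}=\mathbb E[\xi_n\mid J_n=i,J_{n+1}=j]$. Let $h$ solve Poisson's equation, that is,

$$\sum_j P_{ij}d_{ij}=0\ \text{ for all } i,\qquad\text{where } d_{ij}=m_{ij}+\delta+h_j-h_i. \tag{2.2}$$

A solution exists and is unique up to an additive constant. We label the states so that $h_1\le\dots\le h_N$ and write $\Delta_k=h_{k+1}-h_k$. The variables

$$D_n=\xi_n+\delta+h_{J_{n+1}}-h_{J_n}$$

are martingale differences. Their partial sums differ from those of $\xi_n+\delta$ by a bounded amount. Hence $\sigma^2=\mathbb E[D_n^2]$ is the asymptotic variance of $(\xi_n)$. Finally, let

$$\kappa=\frac{\sigma^2}{2\delta},\qquad c=\max_{P_{ij}>0}\,(-\delta-m_{ij}).$$

We have $c\ge0$, because the stationary average of the $m_{ij}$ is $-\delta$.

## 3 The mean waiting time in the general model

**Theorem 1.** *In the model of Section 2.2,*

$$\mathbb E[W]\le\kappa+\sum_{k=1}^{N-1}\min\{\kappa+c,\Delta_k\}\le N\frac{\sigma^2}{2\delta}+(N-1)c. \tag{3.1}$$

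For $N=1$ this is Kingman's inequality. The proof carries a parameter $\varepsilon\in\{0,1\}$. Theorem 1 uses $\varepsilon=0$, and Section 5 uses $\varepsilon=1$. There are four steps.

- Step 1: Dominate the queue by a martingale with drift, reflected at a moving barrier.
- Step 2: Construct the test function.
- Step 3: Bound the increments of the test function.
- Step 4: Take expectations and average over time.

**Step 1: A moving barrier.** Define

$$g_k=(\Delta_k-c)^+,\qquad b_i=\sum_{k<i}g_k,\qquad c^*=\sum_{k=1}^{N-1}\min\{c,\Delta_k\}.$$

Choose the additive constant in $h$ so that $h_N=b_N$. Then $b_i-h_i=\sum_{k=i}^{N-1}\min\{c,\Delta_k\}$, which lies in $[0,c^*]$. Let

$$Y_0=b_{J_0},\qquad Y_{n+1}=\max\{Y_n+D_n-\delta,\ b_{J_{n+1}}\}.$$

**Proposition 1.** *If $P_{ij}>0$, then $b_j-b_i\le d_{ij}^+$. Moreover, $W_n-c^*\le Y_n-b_{J_n}$ for all $n\ge0$.*

*Proof.* The first claim is clear for $j\le i$. For $j>i$, since $c\ge0$,

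$$b_j-b_i=\sum_{k=i}^{j-1}(\Delta_k-c)^+\le(h_j-h_i-c)^+\le d_{ij}^+ .$$

For the second claim, note that

$$W_{n+1}+h_{J_{n+1}}=\max\{W_n+h_{J_n}+D_n-\delta,\ h_{J_{n+1}}\}.$$

As $h\le b$, induction gives $W_n+h_{J_n}\le Y_n$. Now use $b-h\le c^*$. ∎

**Step 2: The test function.** For a state $i$ and $y\in\mathbb R$, let $\mathcal Z_i(y)$ be the set of $z\in\mathbb R^N$ with

$$z_k=g_k\ \ (k<i),\qquad 0\le z_k\le g_k\ \ (i\le k<N),\qquad z_N\ge0,\qquad \sum_k z_k\ge y.$$

Put $u_k=z_k+\varepsilon g_k$ for $k<N$ and $u_N=z_N$, and define

$$\Omega(z)=\sum_{k=1}^N u_k^2,\qquad \Phi_i(y)=\min_{z\in\mathcal Z_i(y)}\Omega(z).$$

One may view $z_k$ as the content of reservoir $k$ and $u_k$ as its water level. In state $i$ the first $i-1$ reservoirs must be full.

The minimizer has the usual water-filling form. Let $\theta=\theta_i(y)\ge0$ be the unique solution of

$$\theta+\sum_{k=i}^{N-1}\min\{(\theta-\varepsilon g_k)^+,g_k\}=(y-b_i)^+. \tag{3.2}$$

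Let $z^*\in\mathcal Z_i(y)$ have $z_N^*=\theta$ and $z_k^*=\min\{(\theta-\varepsilon g_k)^+,g_k\}$ for $i\le k<N$. Denote its levels by $u_k^*$.

**Proposition 2.** *We have $\Phi_i(y)=\Omega(z^*)$, and for every real $y'$,*

$$\Phi_i(y')\ge\Phi_i(y)+2\theta_i(y)(y'-y). \tag{3.3}$$

*Proof.* Let $z\in\mathcal Z_i(y')$. We claim that $(u_k^*-\theta)(z_k-z_k^*)\ge0$ for all $k$. The second factor vanishes for $k<i$, and the first vanishes for $k=N$. For the other $k$, the inequality $u_k^*>\theta$ forces $z_k^*=0$, and $u_k^*<\theta$ forces $z_k^*=g_k$. This proves the claim. By convexity,

$$\Omega(z)-\Omega(z^*)\ge2\sum_k u_k^*(z_k-z_k^*)\ge2\theta\sum_k(z_k-z_k^*)\ge2\theta(y'-y).$$

The last step uses that $\sum_k z_k^*=y$ when $\theta>0$. The choice $y'=y$ shows that $z^*$ is a minimizer, and (3.3) follows. ∎

In particular, $\Phi_i$ and $\theta_i$ are constant on $(-\infty,b_i]$.

**Step 3: Increments.** The next inequality is the core of the proof. Its right-hand side does not involve the new state $j$.

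**Proposition 3.** *If $d\in\mathbb R$ and $b_j-b_i\le d^+$, then*

$$\Phi_j(y+d)\le\Phi_i(y)+2\theta_i(y)\,d+(1+2\varepsilon)d^2. \tag{3.4}$$

*Proof.* Let $z^*$ and $\theta$ belong to $(i,y)$.

Suppose first that $d<0$. Then $g_k=0$ for $i\le k<j$. Replacing $z_N^*$ by $(\theta+d)^+$ gives a point of $\mathcal Z_j(y+d)$, and changes $\Omega$ by at most $2\theta d+d^2$.

Now let $d\ge0$. Put $t_k=g_k-z_k^*$ for $i\le k<j$, put $t_k=0$ for the other $k<N$, and put $t_N=d-\sum_{k<N}t_k$. The hypothesis gives $t_N\ge0$. Hence $z^*+t\in\mathcal Z_j(y+d)$.

If $t_k>0$, then reservoir $k$ is not full. So either $u_k^*=\theta$, or the reservoir is empty and $u_k^*=\varepsilon g_k=\varepsilon t_k$. In both cases

$$(u_k^*+t_k)^2-(u_k^*)^2\le2\theta t_k+(1+2\varepsilon)t_k^2.$$

Sum over $k$, and use $\sum_k t_k=d$ and $\sum_k t_k^2\le d^2$. ∎

**Step 4: Averaging.** Define the increasing bijection $\Psi_\varepsilon$ of $[0,\infty)$ by

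$$\Psi_\varepsilon(\theta)=\theta+\sum_{k=1}^{N-1}\min\{(\theta-\varepsilon g_k)^+,g_k\}. \tag{3.5}$$

**Proposition 4.** $\ \mathbb E\big[\Psi_\varepsilon^{-1}\big((W-c^*)^+\big)\big]\le(1+2\varepsilon)\kappa$.

*Proof.* Write $i=J_n$, $j=J_{n+1}$ and $e=\xi_n-m_{ij}$, so that $D_n=d_{ij}+e$. Apply (3.4) from $i$ to $j$ with increment $d_{ij}$, as Proposition 1 permits. Then apply it from $j$ to $j$ with increment $e$. This gives

$$\Phi_j(Y_n+D_n)\le\Phi_i(Y_n)+2\theta_i(Y_n)d_{ij}+2\theta_j(Y_n+d_{ij})e+(1+2\varepsilon)(d_{ij}^2+e^2).$$

All terms are integrable, because $Y_n$ is square integrable, $\theta_i$ grows at most linearly and $\Phi_i$ at most quadratically. The second term on the right has mean zero by (2.2). So does the third, because $e$ has mean zero given the past, $J_n$ and $J_{n+1}$. For the same reason, $\mathbb E[d_{ij}^2+e^2]=\sigma^2$.

Let $\Theta_n=\theta_{J_n}(Y_n)$. Each of $\Phi_j$ and $\theta_j$ takes the same value at $Y_{n+1}$ as at $Y_n+D_n-\delta$. Therefore (3.3) gives

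$$\Phi_j(Y_n+D_n)\ge\Phi_j(Y_{n+1})+2\delta\,\Theta_{n+1}.$$

Combine the two inequalities, take expectations and sum. Since $\Phi\ge0$,

$$2\delta\sum_{k=1}^n\mathbb E[\Theta_k]\le\mathbb E[\Phi_{J_0}(Y_0)]+(1+2\varepsilon)n\sigma^2 .$$

By Proposition 1 and (3.2), $\Theta_k\ge\Psi_\varepsilon^{-1}((W_k-c^*)^+)$. Divide by $2\delta n$, let $n\to\infty$ and use monotone convergence. ∎

*Proof of Theorem 1.* The function $\Psi_0$ is concave and increasing. Proposition 4 and Jensen's inequality give $\mathbb E[W]\le c^*+\Psi_0(\kappa)$. Finally,

$$\min\{c,\Delta_k\}+\min\{\kappa,g_k\}=\min\{\kappa+c,\Delta_k\}.\qquad∎$$

**Remark 1.** For renewal arrivals and an independent sequence of semi-Markov services, $c\le\mathbb E[G]$. Another example is the general model of [1] with $B=1$, namely $X_n=(X_{n-1}-1)^++A_n$ with $A_n\ge0$ and $\mathbb E[A_n]=\rho$. Taking $\xi_n=A_n-1$ gives $c\le\rho$ and $\mathbb E[X]=\mathbb E[W]+\rho$. Hence

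$$\mathbb E[X]\le N\Big(\rho+\frac{\sigma^2}{2(1-\rho)}\Big).$$

**Remark 2.** The term $(N-1)c$ in (3.1) cannot be reduced. Let the chain run through $1,2,\dots,N,1,\dots$ cyclically, except that it remains in state 1 with probability $1-p$. Take $\xi_n=c(J_n-J_{n+1})-\delta$. Then $\sigma^2=0$, and $W$ increases to $c(N-J_0)$ as $\delta\downarrow0$. The mean of this limit tends to $(N-1)c$ as $p\downarrow0$.

## 4 Poisson batch arrivals: workload and queue length

In continuous time the term with $c$ disappears for a large class of inputs. Let $S(t)$ be a Markov additive process [4, Chapter XI], governed by an irreducible chain $J(t)$ with $N$ states. In state $i$ it evolves as a Lévy process with mean $\mu_i$ and finite variance. A transition from $i$ to $j$ triggers an additional jump with finite variance.

Let $-\delta<0$ be the stationary drift. Put $\sigma^2=\lim_{t\to\infty}\mathrm{Var}(S(t)-S(0))/t$ and $\kappa=\sigma^2/(2\delta)$. Let $h$ solve Poisson's equation, so that $S(t)+\delta t+h_{J(t)}$ is a martingale. Again $\Delta_k$ denotes the gaps between the ordered values of $h$. The stationary workload is $V=\sup_{t\ge0}(S(0)-S(-t))$.

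**Theorem 2.** *In this setting, suppose that every jump triggered by a change of state has nonnegative mean. Then*

$$\mathbb E[V]\le\kappa+\sum_{k=1}^{N-1}\min\{\kappa,\Delta_k\}\le N\frac{\sigma^2}{2\delta}. \tag{4.1}$$

*Proof.* Sample the process at the multiples of $\eta=2^{-r}$. This gives a model as in Section 2.2, with drift $-\delta\eta$ and asymptotic variance $\sigma^2\eta$. It has the same $h$ and the same $\kappa$.

Conditioning on the path of $J$ shows that $m_{ij}\ge\eta\min_l\mu_l$. Hence $c\to0$ and $g_k\to\Delta_k$ as $r\to\infty$. The functions (3.5) converge uniformly. So do their inverses, because all slopes are at least one. By right-continuity of the paths, the sampled waiting times increase to $V$. Proposition 4 and Fatou's lemma now give

$$\mathbb E[\Psi_\varepsilon^{-1}(V)]\le(1+2\varepsilon)\kappa,\qquad\text{with } g_k=\Delta_k \text{ in (3.5)}. \tag{4.2}$$

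Take $\varepsilon=0$ and apply Jensen's inequality. ∎

Theorem 2 covers the $BMAP/G/1$ workload, Markov fluid queues and reflected Markov-modulated Brownian motion. If the gaps stay bounded while $\kappa\to\infty$, the middle expression in (4.1) is $\kappa+O(1)$. It thus retains the usual heavy-traffic leading term.

We return to the queue of Section 2.1. Let $X^{arb}$ be the stationary number of customers at an arbitrary time, and $X$ the number just after a departure.

**Theorem 3.** *Under the assumptions of Section 2.1,*

$$\mathbb E[V]\le N\cdot\mathrm{PK}(\sigma_G^2). \tag{4.3}$$

*Moreover, $\mathbb E[X^{arb}]$ and $\mathbb E[X]$ are at most $N$ times their values in an $M^X/G/1$ queue with the same arrivals and with independent service times of mean $\mathbb E[G]$ and variance $\sigma_G^2$.*

*Proof.* Let $J(t)$ be the type of the next customer to arrive. At batch arrivals it moves according to the matrix $\sum_k\mathbb P(B=k)P^k$. This matrix has the same stationary law as $P$. It is irreducible, because $P$ is irreducible and aperiodic. The arriving work minus $t$ is therefore a Markov additive process with nonnegative jumps and $\delta=1-\rho$.

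Let $K(t)$ be the number of customers that arrive in an interval of length $t$, and $A(t)$ their total work. With $v_n=\mathrm{Var}(G_1+\dots+G_n)$, conditioning on $K(t)$ gives

$$\mathrm{Var}(A(t))=\mathbb E[v_{K(t)}]+\lambda t\,\mathbb E[B^2]\,\mathbb E[G]^2. \tag{4.4}$$

Since $v_n/n\to\sigma_G^2$, we find $\kappa=\mathrm{PK}(\sigma_G^2)$. Theorem 2 gives (4.3).

By PASTA, the $k$th customer of a batch has mean sojourn time $\mathbb E[V]+k\,\mathbb E[G]$. Little's law and the level crossing relation in [1, Section 4] yield

$$\mathbb E[X^{arb}]=\lambda\mathbb E[B]\,\mathbb E[V]+\rho\,\frac{\mathbb E[B(B+1)]}{2\mathbb E[B]},\qquad \mathbb E[X]=\mathbb E[X^{arb}]+\frac{\mathbb E[B(B-1)]}{2\mathbb E[B]}.$$

The terms without $V$ are nonnegative and are the same for independent service times. This proves the second claim. ∎

**Remark 3.** Theorem 2 contains the inequality of Aldous and Shepp [2]. Take unit service times and phase-type renewal arrivals with $N$ phases, rate $\lambda$ and squared coefficient of variation $c_a^2$. Then $\mathbb E[V]\ge\lambda/2$ and $\sigma^2=\lambda c_a^2$. Letting $\lambda\downarrow0$ in (4.1) gives $c_a^2\ge1/N$.

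## 5 The queueing model with uncorrelated service times

The factor $N$ can be improved if the variance is controlled on all time scales.

**Theorem 4.** *Under the assumptions of Section 2.1, suppose that $\mathrm{Var}(G_1+\dots+G_n)\le s^2n$ for all $n$. Then*

$$\mathbb E[V]\le\min\Big\{N,\ 30\sqrt N\,\log_2\frac{16}{1-\rho}\Big\}\,\mathrm{PK}(s^2).$$

*For uncorrelated service times this holds with $s^2=\mathrm{Var}(G)$.*

Write $\delta=1-\rho$, $\bar\kappa=\mathrm{PK}(s^2)$ and $q=\lceil\log_2(4/\delta)\rceil$. We first derive a tail bound by the dyadic argument of Rademacher and Menshov. This bound is not integrable, so we then combine it with (4.2).

**Proposition 5.** *Under the assumptions of Theorem 4, $\mathbb P(V>x)\le64(q+1)^2\bar\kappa/x$ for all $x>0$.*

*Proof.* Let $A(t)$ be the work arriving in $(-t,0]$, and put $\bar A(t)=A(t)-\rho t$. By (4.4), an increment of $\bar A$ over an interval of length $t$ has second moment at most $2\delta\bar\kappa t$.

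If $V>x$, then $\bar A(t)>x+\delta t$ for some $t$. Put $t_j=2^jx/\delta$, and take the smallest $j\ge0$ with $t\le t_j$. Then $\bar A(t)>\delta t_j/2$. Divide $[0,t_j]$ into $2^q$ equal parts, each of length at most $\delta t_j/4$. Since $A$ is nondecreasing, $\bar A$ exceeds $\delta t_j/4$ at the first grid point at or after $t$.

Every grid value is a sum of increments over dyadic subintervals, with at most one from each of the $q+1$ generations. By the Cauchy–Schwarz inequality, the largest squared grid value has mean at most $(q+1)^2\,2\delta\bar\kappa t_j$. Markov's inequality gives

$$\mathbb P(V>x)\le\sum_{j\ge0}\frac{32(q+1)^2\bar\kappa}{\delta t_j}=\frac{64(q+1)^2\bar\kappa}{x}.\qquad∎$$

*Proof of Theorem 4.* Since $\sigma_G^2\le s^2$, the factor $N$ follows from Theorem 3.

For the other factor, let $\Theta=\Psi_1^{-1}(V)$. Then $\mathbb E[\Theta]\le3\bar\kappa$ by (4.2). Arrange the gaps $\Delta_k$ in increasing order $\gamma_1\le\dots\le\gamma_{N-1}$. Put $\Gamma_k=\gamma_1+\dots+\gamma_k$ and $\Gamma_0=0$. By (3.5),

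$$V\le\Theta+\sum_k\gamma_k1_{\{\Theta>\gamma_k\}}.$$

We claim that in fact

$$V\le\Theta+\sum_k\gamma_k1_{\{\Theta>\gamma_k,\ V>\Gamma_{k-1}\}}. \tag{5.1}$$

Each of the two conditions selects an initial segment of indices. If the second segment contains the first, the sum is unchanged. Otherwise the second segment is $\{1,\dots,k\}$ with $0\le k<N-1$, and the sum equals $\Gamma_k\ge V$. This proves (5.1).

Fix $L>0$, and call $k$ *small* if $\gamma_k\le\Gamma_{k-1}/L$. By Proposition 5, each small $k$ contributes at most $64(q+1)^2\bar\kappa/L$ to the mean of (5.1). Among the other indices with $\gamma_k<\Theta$, if there are any, let $k$ be the largest. Together these indices contribute at most $\Gamma_k\le(L+1)\gamma_k\le(L+1)\Theta$. Hence

$$\mathbb E[V]\le\Big(3(L+2)+\frac{64(q+1)^2N}{L}\Big)\bar\kappa .$$

Choose $L=5(q+1)\sqrt N$, and use $3\le q+1\le\log_2(16/\delta)$. ∎

## 6 Extremal examples

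Single arrivals suffice to show sharpness. Consider the queues of Section 2.1 with $B=1$, load $\rho$ and at most $N$ types. Let $\Lambda(N,\rho)$ be the supremum of $\mathbb E[V]/\mathrm{PK}(\sigma_G^2)$ over these queues. Let $\Lambda_0(N,\rho)$ be the supremum over those with uncorrelated service times.

**Theorem 5.** *For every $N\ge1$ and $\rho\in(0,1)$:*

1. *$\Lambda(N,\rho)=N$.*
2. *$\liminf_{\rho\uparrow1}\Lambda_0(N,\rho)\ge\lfloor N/2\rfloor$.*
3. *$\Lambda_0(N,\rho)\ge C(\rho)\sqrt N$, where $C(\rho)>0$ depends only on $\rho$.*

The three parts are proved in Examples 1, 2 and 3. The case $N=1$ is the Pollaczek–Khinchine formula.

In all examples $\mathbb E[G]=1$ and $\lambda=\rho$. We let $\xi_n$ be $G_n$ minus the next interarrival time. Then

$$\delta=\frac1\rho-1,\qquad \mathrm{PK}(x)=\frac{1+x}{2\delta},$$

and $\mathbb E[V]=\mathbb E[W]$ by PASTA. A customer's waiting time is nonnegative, and is at least the sum of the $\xi_n$ over any number of immediate predecessors.

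Examples 1 and 2 use types $0,\dots,N-1$, taken modulo $N$, with parameters $T_i>1$, $f_i$ and $a_i$. A customer of type $i$ has two possibilities:

- with probability $1-1/T_i$, its service time is $1+f_i/(T_i-1)$ and the next type is $i$;
- with probability $1/T_i$, its service time is $1+a_i$ and the next type is $i+1$.

A run of type $i$ thus has geometric length with mean $T_i$ and variance $T_i(T_i-1)$. Cycles occur at rate $\nu=1/\sum_iT_i$ per customer. If $\sum_i(f_i+a_i)=0$, then $\mathbb E[G]=1$, and the independence of the cycles gives

$$\sigma_G^2=\nu\sum_i\frac{f_i^2\,T_i}{T_i-1}. \tag{6.1}$$

Fix $r\in\{1,\dots,N-1\}$ and put

$$H=a_r-\delta+\sum_{i=r+1}^{N-1}(f_i+a_i-\delta T_i),\qquad d=\delta-\frac{f_0}{T_0-1}.$$

With probability $\nu(1-1/T_0)^t$, a given customer is number $t+1$ in a run of type 0. Given this event, consider its predecessors back to and including the last one of type $r$. The sum of their $\xi_n$ has mean $H-td$. So if $H,d>0$,

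$$\mathbb E[W]\ge\nu\sum_{t\ge0}\Big(1-\frac1{T_0}\Big)^t(H-td)^+\ge\nu\Big(1-\frac1{T_0}\Big)^{H/d}\frac{H^2}{2d}. \tag{6.2}$$

### 6.1 Example 1: The factor $N$

Rare long services are a familiar device in extremal problems for the $GI/G/1$ queue [7]. Here the $N$ types space them regularly, which reduces the asymptotic variance by a factor $N$.

Fix $\rho$ and let $M\to\infty$. Take $T_i=T=M^{3/2}$ and $f_i=-M/N$ for all $i$. Take $a_{N-1}=M$, and $a_i=0$ otherwise. The service times are positive for large $M$. By (6.1),

$$\sigma_G^2\sim\frac{M^2}{N^2T}\to\infty.$$

With $r=N-1$ we have $H\sim M$, $d\to\delta$ and $H/d=o(T)$. Hence (6.2) gives

$$\mathbb E[W]\ge(1+o(1))\frac{M^2}{2\delta NT}=(N+o(1))\,\mathrm{PK}(\sigma_G^2).$$

Together with Theorem 3, this proves part 1. Since $\sigma_G^2\to\infty$, the factor $N$ is also best possible in Theorems 1 and 2 and for the queue lengths in Theorem 3.

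In this example the range of $h$ is of order $M$, while $\mathbb E[W]$ is of order $\sqrt M$. A bound in terms of that range therefore misses the order of the queue.

### 6.2 Example 2: Uncorrelated service times in heavy traffic

It suffices to treat $N=2K$. We split the long service into $K$ pieces and give each type its own time scale.

**Parameters.** Let $R\to\infty$, and put $M=R^{N+2}$ and $\delta=R^{-N}$. List the types in the order

$$K,\ K+1,\ K-1,\ K+2,\ K-2,\ \dots,\ 2K-1,\ 1,\ 0.$$

For $j<N$, give the $j$th type in the list the mean run length $MR^j$. Put $T_0=MR^{N+1}$. Take $a_i=M$ for $i\ge K$, and $a_i=0$ for $i<K$.

Let $I_l$ consist of $l$ and the types before it in the list. This set is an interval, with left endpoint $l$ if $l\le K$ and right endpoint $l$ if $l>K$.

**Removing the correlations.** For $t\ge1$, conditioning on $J_1$ and $J_t$ gives

$$\mathbb E[(G_0-1)(G_t-1)]=\nu\sum_{i,j}(f_i+a_{i-1})\,(P^{t-1})_{ij}\,\frac{f_j+a_j}{T_j}. \tag{6.3}$$

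A right eigenvector $(\varphi_i)$ and a left eigenvector $(T_i\psi_i)$ of $P$, for the eigenvalue $1-\mu$, are characterized by

$$\varphi_{i+1}=(1-\mu T_i)\varphi_i,\qquad\psi_{i-1}=(1-\mu T_i)\psi_i .$$

The eigenvalues therefore correspond to the solutions of $\prod_i(1-\mu T_i)=1$. One solution is $\mu_0=0$.

For $l\ne0$ and fixed $\eta\in(0,1)$, evaluate the product at $\mu=(1\pm\eta)/T_l$. Factor $l$ equals $\mp\eta$. The factors with $T_i<T_l$ tend to 1. Those with $T_i>T_l$, which include $i=0$, tend to $-\infty$. The two values thus diverge with opposite signs, so there is a solution $\mu_l$ with $\mu_lT_l\to1$. For large $R$ we have found $N$ distinct real eigenvalues.

Normalize the eigenvectors for $\mu_l$ by $\varphi^{(l)}_l=\psi^{(l)}_l=1$. For $0<j<N$,

$$\varphi^{(l)}_{l-j}=\prod_{i=l-j}^{l-1}\frac1{1-\mu_lT_i},\qquad \psi^{(l)}_{l+j}=\prod_{i=l+1}^{l+j}\frac1{1-\mu_lT_i}.$$

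Each factor tends to 1 if $i\in I_l$, and to 0 otherwise. Hence $\psi^{(l)}\to1_{I_l}$ for $l\le K$, and $\varphi^{(l)}\to1_{I_l}$ for $l>K$.

We choose $f$ to solve the $N$ linear equations

$$\sum_i\psi_i^{(l)}(f_i+a_i)=0\quad(0\le l\le K),\qquad \sum_i\varphi_i^{(l)}(f_i+a_{i-1})=0\quad(K<l<N). \tag{6.4}$$

The equation for $l=0$ says that $\mathbb E[G]=1$. In the spectral expansion of (6.3), equation $l$ makes the coefficient of $(1-\mu_l)^{t-1}$ vanish. The service times are therefore exactly uncorrelated.

The sets $I_l$ are nested and grow by one element at a time. So the limit of the system (6.4) for $f/M$ is nonsingular. Substitution shows that its solution is $-1$ for $1\le i\le K$, and 0 for the other $i$. For large $R$, therefore, (6.4) has a unique solution, $f/M$ converges to these values, and all service times are positive.

**The waiting time.** By (6.1), $\sigma_G^2\sim KM^2/T_0=KR\to\infty$. With $r=K$ we have $H\sim KM$, $d\sim\delta$ and $H/d=o(T_0)$. Hence (6.2) gives

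$$\mathbb E[W]\ge(1+o(1))\frac{K^2M^2}{2\delta T_0}=(K+o(1))\,\mathrm{PK}(\sigma_G^2).$$

As $\rho=1/(1+R^{-N})$ covers all loads near one, this proves part 2.

### 6.3 Example 3: Uncorrelated service times at a fixed load

Fix $\rho$, an integer $\ell\ge1/\rho$ and an integer $m\ge1$. We construct uncorrelated service times with $O(m^2)$ types, variance at most one, and mean waiting time at least a constant times $m$. Bursts on $m$ different time scales each add a constant to $\mathbb E[W]$. Further excursions cancel their correlations.

**Excursions.** The chain has a base type, with service time 1, from which it makes excursions of several kinds. An excursion passes through a fixed sequence of types and then returns to the base type. As before, its $i$th run has geometric length with mean $T_i$ and carries a coefficient $f_i$.

Each kind $e$ has an amplitude $A_e$ and a parameter $\ell_e$. At the start of an excursion we draw an independent multiplier $\chi$. It equals $\ell_e$ with probability $1/(\ell_e+1)$, and $-1$ otherwise. Thus $\mathbb E[\chi]=0$ and $\mathbb E[\chi^2]=\ell_e$. Remembering $\chi$ doubles the number of types.

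In run $i$, the last customer has service time 1. The others have service time $1+\chi A_ef_i/(T_i-1)$.

Let $L_e$ be the mean length of kind $e$, and $p_e$ its rate per customer. Any positive rates with $\sum_ep_e(L_e+1)<1$ can be realized. To do so, start kind $e$ after a base customer with probability $p_e/(1-\sum_{e'}p_{e'}L_{e'})$, and otherwise remain in the base type. The resulting chain is irreducible and aperiodic.

Because of the multipliers, $\mathbb E[G]=1$ and different excursions are uncorrelated. The length of run $l$ has generating function $1/(1+T_ls)$ in $z$, where $s=1/z-1$. The computation behind (6.3) therefore gives

$$\sum_{t\ge1}z^t\,\mathrm{Cov}(G_0,G_t)=\sum_ep_e\ell_eA_e^2\,\mathcal C_e,\qquad \mathcal C_e=\sum_{i\le j}f_if_j\prod_{l=i}^j\frac1{1+T_ls}. \tag{6.5}$$

Let $n=(\ell+1)m$ and $w_k=1/(1+TR^ks)$ for $0\le k\le m$. We will choose first $R$ and then $T$ large.

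A *block on scale $k$ with polynomial $F$* consists of $n$ runs with mean $TR^k$. Its coefficients are, in order, those of $1,w,\dots,w^{n-1}$ in the real polynomial $F(w)$. Write $|F|^2$ for $F(w)F(1/w)$, and $[\,\cdot\,]_+$ for the part with nonnegative powers of $w$. An excursion consisting of one such block has

$$\mathcal C_e=w_k\,[\,|F|^2\,]_+(w_k). \tag{6.6}$$

**Polynomials.** We use the Fejér–Riesz theorem [10]: a cosine polynomial of degree less than $n$ that is positive on the unit circle equals $|Z|^2$ for a real polynomial $Z$ of degree less than $n$, with $Z(0)>0$ and without zeros in the closed unit disc.

Put $\eta=1/(8m)$ and

$$U(w)=\frac1{4m}\sum_{j=0}^{m-1}w^j-\frac1{4\ell m}\sum_{j=m}^{n-1}w^j .$$

Then $U(1)=0$. On the unit circle, $|U|\le1/2$ and the mean of $|U|^2$ is at most $\eta$. Choose $Z$ as in the theorem with $|Z|^2=1-\eta-|U|^2$, and put

$$\zeta=Z(0),\qquad F=\zeta Z-1,\qquad \beta=1+F(1)=\zeta\sqrt{1-\eta}.$$

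By the mean value property, $\log\zeta^2$ is the mean of $\log|Z|^2$ over the unit circle. Since $\log(1-x)\ge-2x$ on $[0,1/2]$, we get $-4\eta\le\log\zeta^2\le0$ and $\log\beta^2\ge-6\eta$. Hence

$$\zeta^2\beta^{2k-2}\ge\beta^{2m}\ge e^{-3/4}\qquad(1\le k\le m). \tag{6.7}$$

Also, $|1+F|^2-1-F(0)=\zeta^2(|Z|^2-1)$. Taking nonnegative powers gives

$$F+[\,|F|^2\,]_+=-\zeta^2\,[\,\eta+|U|^2\,]_+ . \tag{6.8}$$

**Cancelling the correlations.** We use four families of excursions.

*(a) The cascade.* It starts with one run of mean $T$ and coefficient 1. Then, for $k=1,\dots,m$ in turn, it passes through a block on scale $k$ with polynomial $\beta^{k-1}F$. The coefficients before block $k$ add up to $\beta^{k-1}$. By partial fractions,

$$\mathcal C_e=c_0w_0+\sum_{k=1}^m w_k\,C_k(w_k).$$

Here the $C_k$ are real polynomials of degree less than $n$. Neither they nor $c_0$ depend on $T$. We claim that, as $R\to\infty$,

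$$c_0\to1,\qquad C_k\to\beta^{2k-2}\big(F+[\,|F|^2\,]_+\big). \tag{6.9}$$

To see this, use $w=w_k$ as the variable, so that $w_l=1/(1+R^{l-k}(1/w-1))$. Uniformly on $|w|\ge2$, this tends to 1 for $l<k$ and to 0 for $l>k$. For $k\geq1$, group the terms of $\mathcal C_e$ in (6.5) by the position of run $j$. On $|w|=2$:

- the terms with $j$ after block $k$ tend to zero;
- the terms with $j$ before block $k$ tend to constants;
- the terms with $j$ in block $k$ sum to $\beta^{2k-2}w\,(F+[\,|F|^2\,]_+)$ in the limit.

Now $wC_k(w)$ is the part with positive powers in the Laurent expansion on $|w|\ge2$, so Cauchy's formula gives its limit. For $k=0$ the same argument leaves only the term $w$. This proves (6.9).

*(b) The bursts.* For $1\le k\le m$, burst $k$ is one block on scale $k$ with polynomial $\zeta\beta^{k-1}U$.

*(c) The correctors.* By (6.8) and (6.9),

$$-C_k-\zeta^2\beta^{2k-2}[\,|U|^2\,]_+\ \longrightarrow\ \zeta^2\beta^{2k-2}\eta>0 .$$

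For large $R$, the left-hand side is therefore the part $[\,\cdot\,]_+$ of a positive cosine polynomial. By the Fejér–Riesz theorem it equals $[\,|Q_k|^2\,]_+$ for a real polynomial $Q_k$ of degree less than $n$. Fix such an $R$, with also $0<c_0<2$. Corrector $k$ is one block on scale $k$ with polynomial $Q_k$.

For all kinds in (a)–(c), take $\ell_e=\ell$ and $p_e=1/(16\ell A_e^2)$. By (6.6), their contributions to (6.5) add up to exactly $c_0w_0/16$.

*(d) The compensator.* It has one run, with mean $T$ and coefficient $-1/2$. We take $A_e=1$, $\ell_e=T$ and $p_e=c_0/(4T)$. For this kind only, the preceding base customer is counted as part of the excursion and has service time $1+\chi$. As in (6.3), this changes the first factor $f_i$ in (6.5) into $f_i+1$. Thus $\mathcal C_e=-w_0/4$, and the contribution to (6.5) is $-c_0w_0/16$.

The sum (6.5) now vanishes, so the service times are exactly uncorrelated.

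**Amplitudes.** For the cascade and the correctors take $A_e=T^{2/3}$. Their service times tend to 1 as $T\to\infty$, and $p_eL_e\to0$.

For burst $k$ take $A_e=4m(TR^k-1)/(\zeta\beta^{k-1})$. Apart from the last customer of each run, its service times are $1+\chi$ in the first $m$ runs and $1-\chi/\ell$ afterwards. They lie in $[0,1+\ell]$, and again $p_eL_e\to0$.

The compensator has nonnegative service times for $T\ge2$. Both $p_e(L_e+1)$ and its contribution to $\mathrm{Var}(G)$ tend to $c_0/4<1/2$.

For large $T$ the rates are therefore admissible, all service times are nonnegative, and $\mathrm{Var}(G)\le1$. In particular, $\mathrm{PK}(\sigma_G^2)\le1/\delta$.

**The waiting time.** Consider a burst on scale $k$ with $\chi=\ell$. Let $\tau$ be the number of customers in its first $m$ runs, so that $\mathbb E[\tau]=mTR^k$. Take one of these customers with $t$ predecessors in the burst. Given the types, its mean waiting time is at least

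$$t+\ell(t-m)-t/\rho\ge t-\ell m .$$

Sum over $0\le t<\tau$ and use $\mathbb E[\tau^2]\ge\mathbb E[\tau]^2$. The expected total waiting time in the burst is then at least $(1+o(1))(mTR^k)^2/2$ as $T\to\infty$. Such bursts occur at rate

$$\frac{p_e}{\ell+1}=\frac{\zeta^2\beta^{2k-2}}{256\,\ell(\ell+1)\,m^2(TR^k-1)^2}.$$

Summing over $k$ and using (6.7), we obtain for large $T$

$$\mathbb E[W]\ge\frac{m}{1100\,\ell(\ell+1)} .$$

The number of types is $1+2(3mn+2)=6(\ell+1)m^2+5$. Consequently,

$$\Lambda_0\big(6(\ell+1)m^2+5,\ \rho\big)\ge\frac{\delta\,m}{1100\,\ell(\ell+1)}\qquad\text{for all } m\ge1 .$$

Since $\Lambda_0(N,\rho)$ is at least 1 and is nondecreasing in $N$, part 3 follows. This completes the proof of Theorem 5. ∎
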